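\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{A Direct Proof of the Necessary Conditions for Near-Optimal Singular Stochastic Controls}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the maximum principle for $\eps$-optimal singular stochastic controls stated by Hafayed, Abbas and Veverka. It applies It\^o's formula to the exact difference of two trajectories, and uses neither Ekeland's principle nor variational equations. The error has order $\eps^{\delta}$, $0<\delta\le\frac13$, when the second derivatives of the data are H\"older of order $2\delta/(1-\delta)$ and the singular controls have bounded moments of order $2/(1-\delta)$. The original statement omits these restrictions. Examples show that it is false without them and that neither order can be lowered.
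\end{abstract}

\section{Introduction}

\noindent We study the controlled diffusion
\begin{equation}
dx_t=f(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dW_t+G_t\,d\eta_t,\qquad x_s=y, \tag{1.1}
\end{equation}
in which $W$ is a Brownian motion, $u$ is a regular control and $\eta$ is a nondecreasing singular control. The cost and the value are
\begin{equation}
J(u,\eta)=\E\Big[h(x_T)+\int_s^T\ell(t,x_t,u_t)\,dt+\int_s^Tk_t\cdot d\eta_t\Big],
\qquad V=\inf_{(u,\eta)}J(u,\eta). \tag{1.2}
\end{equation}

For regular controls, Peng \cite{peng} proved the maximum principle by expanding a spike variation with two variational equations. Zhou \cite{zhou} showed that every $\eps$-optimal control satisfies its integral form up to an error of order $\eps^\delta$, $\delta<\frac13$, and Meng and Shen \cite{meng} reached $\delta=\frac13$. Zhou's proof has three stages. Ekeland's principle \cite{ekeland} provides a nearby control that is optimal for a penalized cost. Peng's expansion is carried out at that control. Stability estimates for the state and both adjoint equations then bring the inequality back to the given control.

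Maximum principles for optimal singular controls are due to Cadenillas and Haussmann \cite{cadenillas} and to Bahlali and Mezerdi \cite{bahlali}. The latter combine a spike variation of $u$ with a convex variation of $\eta$, as we shall do. Hafayed, Abbas and Veverka \cite[Theorem 1]{hav} followed Zhou's three stages to state two necessary conditions for near-optimality, one for $u$ and one for $\eta$, each with error $C(\delta)\eps^\delta$ for $0<\delta\le\frac13$.

Our aim is a simpler proof of these two conditions. We stay at the given control throughout. We cut $[s,T]$ into intervals so short that a spike variation on any one of them leaves a Taylor remainder of order $\eps$, write down $\eps$-optimality for each variation, and add. The remainders are expressed through the exact difference of the trajectories, for which one elementary moment bound is enough. Thus Ekeland's principle, both variational equations and the stability theory of the adjoint equations all drop out.

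The statement in \cite{hav} has to be corrected, because it is false with a constant depending only on $\delta$ and the data. Theorem 1 below proves both inequalities under the hypotheses of \cite{hav}, for the whole range of $\delta$, and displays what the constants depend on. They are uniform in $\eps$ under the H\"older and moment conditions given in the abstract. Conditions of this kind are used tacitly in \cite{hav}: its Lemma 3 needs H\"older second derivatives, and moments of the states and of the singular controls are absorbed into its constants. For the singular inequality we obtain the better order $\eps^{1/2}$ from second moments alone. The sufficient conditions in \cite[Section 4]{hav} are a separate result and are not considered.

The closest earlier argument is that of Ji and Xu \cite{jixu}. To analyse a numerical scheme for regular controls, with a compact control set and Lipschitz second derivatives, they combine a uniform spike estimate with a partition of the time interval, a device also found in \cite{kss}. In that setting their Proposition 3.1 and Lemma 3.2 already imply the order $\eps^{1/3}$ without Ekeland's principle. Their spike estimate, however, is proved through both variational equations and eighth moments. That is the long part of the argument, and we replace it by the identity (3.3) and a pointwise bound. The companion identity (3.2) is the classical increment formula, which goes back to Rozonoer \cite{rozonoer}; for diffusions see the proof of \cite[Lemma 2.3]{kss}. The adjoint bounds in Lemma 2 are known BMO estimates, see \cite[Lemma 2.2]{jiliu}, and we include their proof. The preprint \cite{field} also avoids expanding the state, for exactly optimal controls. It identifies the adjoint processes with derivatives of a random cost field, which we do not need to construct.

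Section 2 fixes the assumptions and notation. Section 3 contains the theorem and its proof. Section 4 gives the examples.

\section{Assumptions and formulation of the problem}

\noindent Let $0\le s<T$, and let $W$ be an $l$-dimensional Brownian motion on a space $(\Omega,\F,(\F_t),\mathbb P)$ with the usual conditions. Let $\mathbb A_1\subset\R^m$ be closed; convexity is not needed. A star denotes transposition and a dot the Euclidean product of vectors or matrices. The columns of $\sigma$ are $\sigma^j$, and a repeated index $j$ is summed from $1$ to $l$. For a process $X$ we put $\|X\|_q=(\E\sup_{s\le t\le T}|X_t|^q)^{1/q}$.

\medskip
\noindent\textbf{Definition 1.} \textit{The set $\mathbb U=\mathbb U_1\times\mathbb U_2$ of admissible controls consists of the measurable adapted pairs $(u,\eta)$ with values in $\mathbb A_1\times[0,\infty)^m$ such that $\eta$ is left-continuous and componentwise nondecreasing, $\eta_s=0$, and $\E[\sup_t|u_t|^2+|\eta_T|^2]<\infty$.}

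\medskip
\noindent Integrals from $s$ to $t$ against $d\eta$ are taken over $[s,t)$. The hypotheses are those of \cite{hav}.

\begin{description}
\item[(H1)] The functions $\varphi=f,\sigma,\ell$ are measurable on $[0,T]\times\R^n\times\mathbb A_1$ and of class $C^2$ in $x$. Uniformly in $(t,u)$, both $\varphi$ and $\varphi_x$ are Lipschitz in $x$, and $|\varphi|\le C(1+|x|)$.
\item[(H2)] The function $h$ is of class $C^2$, and $h$ and $h_x$ are Lipschitz.
\item[(H3)] The maps $G:[0,T]\to\R^{n\times m}$ and $k:[0,T]\to[0,\infty)^m$ are continuous.
\end{description}

\noindent In particular, all first and second derivatives in $x$ are bounded. From now on $C$, and the constant implied by $O(\cdot)$, depend only on $T$, the dimensions and the bounds in (H1)--(H3).

Fix $(u^\eps,\eta^\eps)\in\mathbb U$ and write $x$ for its trajectory. Derivatives without arguments are evaluated at $(t,x_t,u^\eps_t)$. Let
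\[
L_t(z,u)=\Psi_t\cdot f(t,z,u)+K_t\cdot\sigma(t,z,u)+\ell(t,z,u),
\]
which is the Hamiltonian of \cite{hav} with the opposite sign. The adjoint equations are
\begin{equation}
d\Psi_t=-L_x\,dt+K^j_t\,dW^j_t,\qquad \Psi_T=h_x(x_T), \tag{2.1}
\end{equation}
and
\begin{equation}
\begin{aligned}
dQ_t&=-\big[f_x^*Q_t+Q_tf_x+\sigma_x^{j*}Q_t\sigma_x^j+\sigma_x^{j*}R_t^j+R_t^j\sigma_x^j+L_{xx}\big]dt+R^j_t\,dW^j_t,\\
Q_T&=h_{xx}(x_T).
\end{aligned} \tag{2.2}
\end{equation}
As in \cite{hav}, we work with their adapted solutions, for which $\|\Psi\|_2$, $\|Q\|_2$ and $\E\int_s^T(|K|^2+|R|^2)\,dt$ are finite. These exist in the augmented Brownian filtration \cite[Chapter 7]{yong}; in a larger filtration their existence is part of the setting. By uniqueness, $Q$ and the $R^j$ are symmetric.

For $u\in\mathbb U_1$ put $\Delta\varphi=\varphi(t,x_t,u_t)-\varphi(t,x_t,u_t^\eps)$. The necessary conditions concern the quantities
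\begin{align}
\Theta_t(u)&=\Psi_t\cdot\Delta f+K_t\cdot\Delta\sigma+\Delta\ell+\tfrac12\,\Delta\sigma^j\cdot Q_t\Delta\sigma^j, \tag{2.3}\\
S(\eta)&=\E\int_s^T(k_t+G_t^*\Psi_t)\cdot d(\eta-\eta^\eps)_t. \tag{2.4}
\end{align}
Note that $\Theta_t(u)=\mathcal H_t(u_t^\eps)-\mathcal H_t(u_t)$ for the generalized Hamiltonian
\[
\mathcal H_t(u)=-L_t(x_t,u)+\sigma^j(t,x_t,u)\cdot Q_t\big[\sigma^j(t,x_t,u^\eps_t)-\tfrac12\sigma^j(t,x_t,u)\big].
\]

We close the section by recalling the usual consequence of the Burkholder--Davis--Gundy and Gronwall inequalities (see \cite[Chapter 1, Section 6]{yong} for the argument).

\medskip
\noindent\textbf{Lemma 1.} \textit{Let $X=A+\int_s^{\cdot}a_t\,dt+\int_s^{\cdot}b_t\,dW_t$, where $A$ is adapted and left-continuous and $|a|+|b|\le C(|X|+g)$. Then, for $2\le q\le3$,}
\[
\|X\|_q^q\le C\|A\|_q^q+C\,\E\Big(\int_s^Tg_t^2\,dt\Big)^{q/2}.
\]

\noindent In particular, the trajectory of any $(u,\eta)\in\mathbb U$ satisfies
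\begin{equation}
\|x^{u,\eta}\|_q^q\le C\big(1+|y|^q+\E|\eta_T|^q\big). \tag{2.5}
\end{equation}

\section{Necessary conditions for near-optimality}

\noindent\textbf{Definition 2.} \textit{The control $(u^\eps,\eta^\eps)$ is $\eps$-optimal if $J(u^\eps,\eta^\eps)\le V+\eps$.}

\medskip
\noindent This is the form of near-optimality used in the proof in \cite{hav}. For a control with another error bound, that bound takes the place of $\eps$ below. The next two lemmas hold whether or not the fixed control is $\eps$-optimal. Put
\[
\Lambda_t=1+|K_t|+|R_t|,\qquad w_t=1+|x_t|.
\]

\noindent\textbf{Lemma 2.} \textit{We have $|\Psi|+|Q|\le C$. For every adapted left-continuous process $\zeta\ge0$,}
\begin{equation}
\E\int_s^T\Lambda_t^2\,\zeta_t\,dt\le C\,\E\sup_t\zeta_t. \tag{3.1}
\end{equation}

\noindent\textbf{Proof.} Each adjoint equation has the form $dY=-F\,dt+Z^jdW^j$ with $|Y_T|\le C$ and $|F|\le C(|Y|+|Z|+g)$. Here $g=1$ for (2.1), and $g=1+|\Psi|+|K|$ for (2.2). Choose a constant $\beta$ with $2|Y||F|\le\beta|Y|^2+\frac12|Z|^2+g^2$. It\^o's formula for $e^{\beta t}|Y_t|^2$ gives, at every stopping time $\tau\in[s,T]$,
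\[
|Y_\tau|^2+\E\Big[\int_\tau^T|Z|^2dt\,\Big|\,\F_\tau\Big]\le C+C\,\E\Big[\int_\tau^Tg^2dt\,\Big|\,\F_\tau\Big].
\]
Applying this to (2.1) and then to (2.2), we get $|\Psi|+|Q|\le C$ and $\E[\int_\tau^T\Lambda^2dt\,|\,\F_\tau]\le C$. For $\tau=T\wedge\inf\{t:\zeta_t>\lambda\}$ it follows that
\[
\E\int_s^T\Lambda_t^2\,\mathbf 1_{\{\zeta_t>\lambda\}}\,dt\le C\,\mathbb P(\tau<T)\le C\,\mathbb P\big(\sup_t\zeta_t>\lambda\big).
\]
Integration over $\lambda>0$ gives (3.1). \hfill$\square$

\medskip
For a second control $(v,\xi)\in\mathbb U$, let $X=x^{v,\xi}-x$. Then $X_s=0$ and $dX=a\,dt+b^jdW^j+G\,d(\xi-\eta^\eps)$, where, with time omitted from the notation,
\[
a=f(x+X,v)-f(x,u^\eps),\qquad b=\sigma(x+X,v)-\sigma(x,u^\eps).
\]
By (H1), $|a|+|b|\le C(|X|+w\mathbf 1_{\{v\ne u^\eps\}})$.

\medskip
\noindent\textbf{Lemma 3.} \textit{We have}
\begin{equation}
\begin{aligned}
J(v,\xi)-J(u^\eps,\eta^\eps)=S(\xi)&+\E\big[h(x_T+X_T)-h(x_T)-h_x(x_T)\cdot X_T\big]\\
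&+\E\int_s^T\big[L(x+X,v)-L(x,u^\eps)-L_x\cdot X\big]dt.
\end{aligned} \tag{3.2}
\end{equation}
\textit{If $\xi=\eta^\eps$, then also}
\begin{equation}
\frac12\,\E\Big[X_T\cdot h_{xx}(x_T)X_T+\int_s^TX\cdot L_{xx}X\,dt\Big]=\E\int_s^TD\,dt, \tag{3.3}
\end{equation}
\textit{where}
\[
D=QX\cdot(a-f_xX)+\big[R^jX+\tfrac12Q(b^j+\sigma_x^jX)\big]\cdot(b^j-\sigma_x^jX).
\]

\noindent\textbf{Proof.} Since $\Psi$ is continuous, the product rule for $\Psi\cdot X$ gives
\[
\E[h_x(x_T)\cdot X_T]=\E\int_s^T(\Psi\cdot a+K\cdot b-L_x\cdot X)\,dt+\E\int_s^TG^*\Psi\cdot d(\xi-\eta^\eps).
\]
By the definitions of $J$, $L$ and $S$, this is (3.2). If $\xi=\eta^\eps$, then $X$ is continuous, and by (2.2) the drift of $\frac12X\cdot QX$ is
\begin{multline*}
QX\cdot a+R^jX\cdot b^j+\tfrac12Qb^j\cdot b^j\\
-\big[QX\cdot f_xX+R^jX\cdot\sigma_x^jX+\tfrac12Q\sigma_x^jX\cdot\sigma_x^jX\big]-\tfrac12X\cdot L_{xx}X.
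\end{multline*}
This equals $D-\frac12X\cdot L_{xx}X$, which gives (3.3).

To justify taking expectations, let $U=w+|X|$, so that $\|U\|_2<\infty$ by (2.5). All the $dt$ and $dW$ integrands above are $O(\Lambda U^2)$, and by (3.1)
\[
\E\Big(\int_s^T\Lambda^2U^4dt\Big)^{1/2}\le\|U\|_2\Big(\E\int_s^T\Lambda^2U^2dt\Big)^{1/2}<\infty.
\]
Hence the drifts are integrable and the stochastic integrals are martingales. \hfill$\square$

\medskip
We can now state the main result. Given $\delta\in(0,\frac13]$, $\eps>0$ and $\eta\in\mathbb U_2$, put
\[
p=\frac2{1-\delta}\in(2,3],\qquad M=1+\|x\|_p,\qquad B=1+\big(\E|\eta_T|^2+\E|\eta^\eps_T|^2\big)^{1/2},
\]
\[
\kappa=1+\sup\frac{|\varphi_{xx}(t,z,u)-\varphi_{xx}(t,z',u)|}{\eps^\delta+|z-z'|^{p-2}},
\]
where the supremum is over $\varphi=f,\sigma,\ell,h$ and all arguments. The number $\kappa$ is always finite. It is bounded uniformly in $\eps$ exactly when the second derivatives are H\"older in $x$ of order $p-2=2\delta/(1-\delta)$, uniformly in $(t,u)$.

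\medskip
\noindent\textbf{Theorem 1.} \textit{(Maximum principle for every $\eps$-optimal singular control.) Assume (H1)--(H3). Let $\delta\in(0,\frac13]$ and $\eps>0$, and let $(u^\eps,\eta^\eps)$ be $\eps$-optimal. Then, for every $(u,\eta)\in\mathbb U$,}
\begin{equation}
\E\int_s^T\Theta_t(u)\,dt\ge-C\kappa M^2\eps^\delta \tag{3.4}
\end{equation}
\textit{(which is void if $M=\infty$), and}
\begin{equation}
S(\eta)\ge-CB\min(1,\eps^{1/2})\ge-CB\eps^\delta. \tag{3.5}
\end{equation}
\textit{The constant $C$ depends only on $T$, the dimensions and the bounds in (H1)--(H3).}

\medskip
\noindent\textbf{Proof.} By Lemma 2, $\E\int_s^T|\Theta|\,dt\le C\,\E\int_s^T\Lambda w^2dt\le CM^2$ and $|S(\eta)|\le CB$. We may therefore assume $\eps\le1$.

\medskip
\noindent\textbf{First variational inequality.} Suppose $M<\infty$. Let $r=\eps^{1/p}$, so that $r\le r^{p-2}=\eps^\delta$. Divide $[s,T]$ into $N=\lceil M^2/r^2\rceil$ equal intervals, and let $I$ be one of them. Take $v=u$ on $I$, $v=u^\eps$ elsewhere, and $\xi=\eta^\eps$. Lemma 1, with $A=0$ and $g=w\mathbf 1_I$, gives
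\begin{equation}
\|X\|_p\le CM|I|^{1/2}\le Cr,\qquad\text{hence}\qquad \|X\|_p^p\le C\eps. \tag{3.6}
\end{equation}

In (3.2), expand $h$ and $L(\cdot,u^\eps)$ to second order at $x$. The remainder for $h$ is at most
\[
\kappa\,(r^{p-2}+|X|^{p-2})|X|^2\le2\kappa\,(\eps+|X|^p),
\]
and the remainder for $L$ is at most $C\Lambda$ times this. By (3.1) and (3.6), their total contribution is at most $C\kappa\eps$. The quadratic terms are given by (3.3), and $S(\eta^\eps)=0$. Thus $\eps$-optimality yields
\begin{equation}
-C\kappa\eps\le\E\int_s^T\Phi\,dt,\qquad \Phi=L(x+X,v)-L(x+X,u^\eps)+D. \tag{3.7}
\end{equation}

Outside $I$ we have $v=u^\eps$, so $\Phi=D$. There $b=O(|X|)$, while $a-f_xX$ and $b^j-\sigma_x^jX$ are $O(|X|\wedge|X|^2)$. Since $Q$ is bounded and $2\le p\le3$,
\[
|\Phi|\le C\Lambda\,(|X|^2\wedge|X|^3)\le C\Lambda|X|^p.
\]
On $I$ we have $v=u$, and the Lipschitz bounds give
\begin{gather*}
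L(x+X,u)-L(x+X,u^\eps)=\Psi\cdot\Delta f+K\cdot\Delta\sigma+\Delta\ell+O(\Lambda|X|),\\
a-f_xX=\Delta f+O(|X|),\qquad b^j\pm\sigma_x^jX=\Delta\sigma^j+O(|X|).
\end{gather*}
Since $|\Delta f|+|\Delta\sigma|\le Cw$ and $|X|^2\le|X|+|X|^p$, it follows that
\[
|\Phi-\Theta|\le C\Lambda w|X|+C\Lambda|X|^p\le C\big(r\Lambda^2w^2+r^{-1}|X|^2+\Lambda|X|^p\big).
\]

Insert these two bounds into (3.7). By (3.1) and (3.6), $\E\int_s^T\Lambda|X|^pdt\le C\eps$ and $r^{-1}\E|X_t|^2\le Cr$. As $\Lambda w\ge1$, we obtain
\[
-C\kappa\eps\le\E\int_I\Theta_t(u)\,dt+Cr\,\E\int_I\Lambda_t^2w_t^2\,dt.
\]
Neither integrand depends on $I$. Adding over the $N\le2M^2/r^2$ intervals and using (3.1), we find
\[
\E\int_s^T\Theta_t(u)\,dt\ge-C\kappa N\eps-CrM^2\ge-C\kappa M^2\eps^\delta.
\]

\noindent\textbf{Second variational inequality.} Let $\theta=\eps^{1/2}/B\in(0,1]$. Take $v=u^\eps$ and $\xi=(1-\theta)\eta^\eps+\theta\eta$. This control is admissible, and $S(\xi)=\theta S(\eta)$. Lemma 1, with $A=\theta\int_s^{\cdot}G\,d(\eta-\eta^\eps)$ and $g=0$, gives $\|X\|_2^2\le C\theta^2B^2=C\eps$. The two brackets in (3.2) are now $O(|X_T|^2)$ and $O(\Lambda|X|^2)$. By $\eps$-optimality and (3.1),
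\[
-\eps\le\theta S(\eta)+C\eps.
\]
Dividing by $\theta$ gives (3.5). \hfill$\square$

\medskip
The form with constants independent of $\eps$, corresponding to Theorem 1 and Corollary 1 of \cite{hav}, follows at once.

\medskip
\noindent\textbf{Corollary 1.} \textit{Assume (H1)--(H3) and let $\delta\in(0,\frac13]$. Suppose that $f_{xx},\sigma_{xx},\ell_{xx},h_{xx}$ are H\"older in $x$ of order $2\delta/(1-\delta)$, uniformly in $(t,u)$. Let $(u^\eps,\eta^\eps)$ be a family of $\eps$-optimal controls with $\sup_\eps\E|\eta_T^\eps|^{2/(1-\delta)}<\infty$. Then there is a constant $C_1$ such that, for all $\eps>0$ and $\eta\in\mathbb U_2$,}
\begin{gather*}
\E\int_s^T\mathcal H_t(u_t^\eps)\,dt\ge\sup_{u\in\mathbb U_1}\E\int_s^T\mathcal H_t(u_t)\,dt-C_1\eps^\delta,\\
\E\int_s^T(k_t+G_t^*\Psi_t)\cdot d(\eta-\eta^\eps)_t\ge-C_1\big(1+\E|\eta_T|^2\big)^{1/2}\eps^\delta.
\end{gather*}

\noindent\textbf{Proof.} The H\"older condition bounds $\kappa$. The moment condition bounds $M$, by (2.5), and also the part of $B$ that comes from $\eta^\eps$. \hfill$\square$

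\medskip
\noindent\textbf{Remark.} Bounded Lipschitz second derivatives satisfy the H\"older condition for every $\delta\in(0,\frac13]$. Also, for $\eps\le1$ the proof uses only $B\ge1$ and $\|\int_s^{\cdot}G\,d(\eta-\eta^\eps)\|_2\le CB$. By (1.1), one may then replace $B$ by $1+\|x\|_2+\|x^{u,\eta}\|_2$. Consequently $M$ and $B$ are bounded on any class of controls for which the uniform state estimate asserted in \cite[Section 2]{hav} is valid.

\section{Sharpness of the conditions}

\noindent We show that none of the factors $\kappa$, $M$, $B$ can be omitted, and that the two orders in Corollary 1 cannot be lowered. In all three examples,
\[
n=m=l=1,\quad [s,T]=\mathbb A_1=[0,1],\quad y=0,\quad f=\ell=k=0,\quad G=1.
\]
The diffusion coefficient is $u$ or $ux$, and $h\ge0=h(0)$, so $V=0$. We take $u^\eps\equiv0$ and compare it with $u\equiv1$. Then $x=\eta^\eps$, the control is $\eps$-optimal for $\eps=\E h(x_1)$, and
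\[
\Psi_t=\E[h'(x_1)\,|\,\F_t],\qquad Q_t=\E[h''(x_1)\,|\,\F_t].
\]

\noindent\textbf{Example 1.} (\textit{Second derivatives.}) Let $\sigma=u$. Choose a smooth $\phi\ge0$ supported in $(\frac34,\frac54)$, with $\phi(1)=1$ and $\phi''(1)=-2$. For a positive sequence $c_i\downarrow0$, put
\[
h(z)=\sum_{i\ge1}c_i4^{-i}\phi(2^iz).
\]
The summands have disjoint supports, so the series converges in $C^2$ and (H1)--(H3) hold. For $\eta_t^\eps=2^{-i}\mathbf 1_{\{t>0\}}$ we have $M\le2$, $K=0$ and
\[
\eps=c_i4^{-i},\qquad \E\int_0^1\Theta_t(u)\,dt=\tfrac12h''(2^{-i})=-c_i.
\]
If $c_i=1/i$, then $c_i/\eps^\delta\to\infty$ for every $\delta>0$. Thus (H1)--(H3) alone give no power of $\eps$, even for bounded controls. If $c_i=2^{-i\alpha}$ with $0<\alpha\le1$, then $h''$ is H\"older of order $\alpha$ and $c_i=\eps^{\alpha/(2+\alpha)}$. An error of order $\eps^\delta$ therefore requires $\alpha\ge2\delta/(1-\delta)$. In particular, $\frac13$ is the best exponent for Lipschitz second derivatives.

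\medskip
\noindent\textbf{Example 2.} (\textit{Moments.}) Let $\sigma=ux$ and $h(x)=1-\cos x$, and fix $q\ge2$. Let $z$ be a positive odd multiple of $\pi$, and choose $\Omega_0\in\F_{1/2}$ of probability $z^{-q}$. For $\eta_t^\eps=z\mathbf 1_{\Omega_0}\mathbf 1_{\{t>1/2\}}$ we have $\E|\eta_1^\eps|^q=1$ and $\eps=2z^{-q}$. Moreover $\Psi=K=0$, and $Q_t=-1$ on $\Omega_0$ for $t>\frac12$. Hence
\[
\E\int_0^1\Theta_t(u)\,dt=-\tfrac14z^{2-q}=-\tfrac14(\eps/2)^{1-2/q}.
\]
Letting $z\to\infty$, we see that an error of order $\eps^\delta$ requires $q\ge2/(1-\delta)$, even for smooth data.

\medskip
\noindent\textbf{Example 3.} (\textit{The singular inequality.}) Keep the data of Example 2, and let $\eta_t^\eps=z\mathbf 1_{\{t>0\}}$ with $z>0$. Then
\[
\eps=1-\cos z,\qquad S(\eta)=(\E\eta_1-z)\sin z.
\]
Let $0<\rho<1$. For $z=2\pi-\rho$ we get $\inf_\eta S(\eta)=-\infty$. So the constant must depend on $\eta$, and the infimum over all $\eta$ in \cite[Corollary 2]{hav} cannot be retained. For $z=2\pi i+\rho$ with $i=1,2,\dots$, the number $\eps$ is fixed while $S(0)\to-\infty$. So the constant must depend on $\eta^\eps$ as well. Finally, $z=2\pi-\rho$ and $\eta_1=4\pi$ give $S(\eta)\sim-2\pi\sqrt{2\eps}$ as $\rho\to0$. The exponent $\frac12$ in (3.5) is therefore the best possible.

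\end{document}
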